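# Feedback Schemes With and Without Binning for the Dirty Paper Channel With Noisy State Observation and State Estimation at the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract**—Noiseless feedback is known to remove the need for binning on the dirty paper channel. This remains true when the receiver also estimates the state, provided that the transmitter observes the state perfectly. Xia *et al.* left open whether a Schalkwijk-Kailath (SK) type scheme can be optimal when the observation is noisy. In this paper, we settle the question for the scalar memoryless Gaussian model. We first determine the exact rate-distortion region of all encoders that are affine in the observed state, with arbitrary dependence on the message and the feedback. These encoders are strictly suboptimal at every positive rate at which the optimal distortion exceeds its noise floor. Then, we allow the encoder to switch among affine rules. At every positive rate, the least entropy rate of switching that attains the optimal distortion is exactly the binning rate of the best Gelfand-Pinsker code, so feedback saves none of it. Finally, we give a linear-time SK-type scheme that is optimal within the affine class at capacity, and we find the least distortion of this class at the sum capacity of the two-user dirty paper multiple-access channel with a common noisy observation.

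## I. Introduction

The capacity of the dirty paper channel (DPC) [1] is achieved by Gelfand-Pinsker (GP) coding [2]. Each message owns a bin of exponentially many codewords, and the encoder quantizes the state with that bin. With noiseless feedback this search is unnecessary: [3] and [4] modified the Schalkwijk-Kailath (SK) scheme [5] and reached capacity by a linear recursion.

The DPC with state estimation at the receiver (SE-R) was solved in [6], and [7] showed that feedback leaves its rate-distortion (R-D) region unchanged. Recently, Xia *et al.* [8] achieved this whole region by an SK-type scheme. When the transmitter sees the state through Gaussian noise, bounds on the R-D region were given in [9], and the region was determined in [10]. For this case, [8] noted that the converse survives feedback, found its own scheme suboptimal, and asked for an optimal SK-type scheme. The explanation offered in [8] is that a GP receiver can use the decoded codeword for estimation (see also [9, Remark 2]). This leaves room for better recursions and better estimators. For colored Gaussian noise, for example, an optimal SK scheme does exist [11].

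We determine how much of the binning feedback can replace. The contributions are as follows.

First, we characterize the R-D region of all *state-affine* encoders (Theorem 1). This class contains every linear feedback scheme, of any order, and the receiver is unrestricted. The region is achieved by a new scheme in which the message selects rotations of the state.

Next, we measure how far an encoder is from this class by its *quantization rate*, the entropy rate of an index that selects among state-affine rules. If the observation is noisy and the message rate is positive, the optimal distortion requires the full binning rate of GP coding (Theorem 2). This rate is positive whenever the optimal distortion exceeds its noise floor. The question of [8] therefore has a negative answer.

Finally, we give an explicit first-order SK-type scheme (Theorem 3), and we treat the dirty paper multiple-access channel (DP-MAC) at its sum capacity (Theorem 4).

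The main new tool is an inequality for estimation errors (Lemma 1), which gives both converses. Section II presents the model and the two main theorems. Section III gives the first-order scheme, Section IV treats the DP-MAC, and Section V discusses what remains open.

## II. The DPC With SE-R, Noisy State Observation and Feedback

### A. Model Formulation

The channel is
$$Y_t=X_t+S_t+\eta_t,\qquad t=1,\dots,n,$$
and the transmitter observes $\tilde S^n=S^n+Z^n$ non-causally. The sequences $S_t\sim\mathcal N(0,Q)$, $\eta_t\sim\mathcal N(0,\sigma^2)$ and $Z_t\sim\mathcal N(0,\sigma_z^2)$ are i.i.d., and they are independent of each other and of the uniform message $W$. The input $X_t$ is a function of $(W,\tilde S^n,Y^{t-1})$, with $\frac1n\sum_t{\rm E}[X_t^2]\le P$. From $Y^n$, the receiver decodes $W$ and estimates $S^n$ with mean squared error $D$. We assume $P,Q,\sigma^2>0$. Logarithms are natural.

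Following [9], we pass to an equivalent channel. Let $\kappa=Q/(Q+\sigma_z^2)$ and $\sigma_e^2=\sigma^2+(1-\kappa)Q$, and define
$$p=\frac{P}{\sigma_e^2},\qquad s=\frac{\sqrt{\kappa Q}}{\sigma_e},\qquad a=\frac{(1-\kappa)Q}{\sigma_e^2}\in[0,1).$$
The vectors $V=\tilde S^n/\sqrt{Q+\sigma_z^2}$ and $N=(S^n-\kappa\tilde S^n+\eta^n)/\sigma_e$ are independent and standard Gaussian. From now on, $X$ and $Y$ denote the input and output vectors divided by $\sigma_e$, so that
$$Y=X+sV+N. \tag{1}$$
Moreover, $S^n=\sigma_e(sV+aN)+S^\circ$, where $S^\circ$ is independent of $(W,V,N)$ and has variance $a\sigma^2$ per symbol. Hence
$$D=a\sigma^2+\sigma_e^2\Delta,$$
where $\Delta$ is the mean squared error in estimating $sV+aN$. We call $a\sigma^2$ the *noise floor* and use $\Delta$ as the distortion. Note that $a>0$ if and only if $\sigma_z^2>0$. The capacity is $C=\frac12\log(1+p)$.

For random vectors in $\mathbb R^n$, we write $\langle F,G\rangle=\frac1n{\rm E}[F^TG]$ and $\|F\|^2=\langle F,F\rangle$. The Euclidean norm is $|\cdot|$.

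**Definition 1.** A *state-affine rule* is a sequence of measurable maps
$$f_t(w,v,y)=\alpha_t(w,y^{t-1})^Tv+c_t(w,y^{t-1}),\qquad t=1,\dots,n.$$
An encoder has an *$(r,\delta)$-description* if there are countably many state-affine rules $f^{(j)}$ and an index $J=J(W,V,Y)$ such that
$$H(J|W)\le nr,\qquad \|X-f^{(J)}(W,V,Y)\|\le\delta .$$

**Definition 2.** A pair $(R,\Delta)$ with $R\ge 0$ is *achievable with quantization rate $r$* if there is a sequence of codes with $n\to\infty$, rate at least $R-o(1)$, vanishing average error probability and distortion at most $\Delta+o(1)$, whose encoders have $(r+o(1),o(1))$-descriptions. The set of these pairs is denoted by $\mathscr C(r)$. It is closed, by a diagonal argument.

The SK-type recursions of [3], [4], [8] are state-affine, so their quantization rate is zero. It stays zero if one inserts $o(n)$ modulo or threshold operations whose integer outcomes have uniformly bounded entropy. For a GP code, $J$ is the position of the codeword in its bin, and $r$ is the binning rate.

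### B. Main Results

Call a triple $(\theta,\varphi,\psi)$, with $\theta,\psi\in[0,\pi/2)$ and $\varphi\in[0,\pi]$, *admissible* if
$$A^2-2sA\sin\theta\cos(\varphi-\psi)+s^2-1\le p,\qquad A=\frac1{\cos\theta\cos\psi}. \tag{2}$$
Define
$$\Delta(\theta,\varphi)=s^2\cos^2\theta+a^2\sin^2\theta-2as\sin\theta\cos\theta\cos\varphi .$$

**Theorem 1.** *For every $\sigma_z^2\ge0$,*
$$\mathscr C(0)=\bigcup_{(\theta,\varphi,\psi)\ \rm admissible}\big\{(R,\Delta):\ 0\le R\le-\log\cos\psi,\ \ \Delta\ge\Delta(\theta,\varphi)\big\}.$$
*Every point of this region is achievable by encoders that are exactly state-affine.*

*Proof:* See Section II-D. ∎

Let $\Delta_0(R)$ be the least distortion in $\mathscr C(0)$ at rate $R$. To describe the unrestricted optimum, take $\zeta=(\gamma,\tau,h)\in[0,\infty)\times\mathbb R^2$ and put
$$\omega=h+\gamma\tau,\qquad A_\zeta^2=1+\gamma^2+\omega^2,\qquad d_\zeta=\frac1{1+\tau^2+h^2}.$$
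For $0<R\le C$, define
$$\mathcal Z(R)=\{\zeta:\ \gamma^2+(\omega-s)^2\le p,\ \ A_\zeta^2d_\zeta\ge e^{2R}\},$$
$$\Delta^*(R)=\min_{\zeta\in\mathcal Z(R)}(s-ah)^2d_\zeta, \tag{3}$$
$$r^*(R)=\min\big\{\tfrac12\log(1+\tau^2):\ \zeta\text{ attains (3)}\big\}. \tag{4}$$
The set $\mathcal Z(R)$ is nonempty and compact (Appendix B). The function $\Delta^*$ is the optimal distortion determined in [10], written in different coordinates. The number $r^*(R)$ is the least binning rate among the Gaussian GP codes that attain it.

**Theorem 2.** *Let $\sigma_z^2>0$ and $0<R\le C$. No feedback code of rate $R$ has asymptotic distortion below $\Delta^*(R)$, and*
$$(R,\Delta^*(R))\in\mathscr C(r)\quad\Longleftrightarrow\quad r\ge r^*(R).$$
*The value $r^*(R)$ is attained without using the feedback. If $\Delta^*(R)>0$, then $r^*(R)>0$, and hence $\Delta_0(R)>\Delta^*(R)$.*

*Proof:* See Section II-E. ∎

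**Remark 1.** If $a(s+\sqrt p)\le s$, which holds for all small $\sigma_z^2$, then $\Delta^*(R)>0$ at every positive rate. Indeed, $\Delta^*(R)=0$ requires $h=s/a$, and thus $A_\zeta^2>1+s^2/a^2$. The power constraint, however, gives $A_\zeta^2\le1+(s+\sqrt p)^2$.

**Remark 2.** At $R=C$, all quantities are explicit. With $\omega=A\sin\theta\cos(\varphi-\psi)$, the left side of (2) equals
$$(\omega-s)^2+\tan^2\psi+A^2\sin^2\theta\sin^2(\varphi-\psi).$$
Rate $C$ requires $\tan^2\psi\ge p$. The only admissible triple of this rate therefore has
$$\tan^2\psi=p,\qquad\varphi=\psi,\qquad A^2=1+p+s^2,\qquad\sin\theta=s/A. \tag{5}$$
Likewise, $\mathcal Z(C)$ is a single point, given in Appendix B. We obtain
$$\Delta_0(C)=\frac{s^2\big(p+(1-a)^2\big)}{1+p+s^2},\qquad \Delta^*(C)=\frac{s^2(1+p-a)^2}{(1+p)(1+p+s^2)}, \tag{6}$$
$$r^*(C)=\frac12\log\Big(1+\frac{s^2p}{(1+p)^2}\Big).$$

As $\sigma_z^2\to0$, the distortion gap vanishes like $a^2$, but $r^*(C)$ tends to Costa's binning rate $\frac12\log\big(1+PQ/(P+\sigma^2)^2\big)$. At $\sigma_z^2=0$, quantization rate zero suffices [8]. The quantization rate needed for exact optimality is thus discontinuous at perfect observation.

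As $\sigma^2\to0$ with $\sigma_z^2>0$ fixed, the ratio of the two values of $D$ tends to $1+(1-\kappa)Q/P$. The loss of state-affine encoders can therefore be an arbitrarily large factor.

**Remark 3.** Take $P=7.7$, $Q=10$, $\sigma^2=5$ and $\sigma_z^2=1$, as in [8]. At $C\approx0.417$ nats, the region of [8] gives $D\approx6.359$. The best state-affine encoder gives $D\approx5.547$. The optimum is $D\approx5.516$, and it requires a quantization rate of about $0.160$ nats.

### C. Preliminaries

Let $J=J(W,V,Y)$ be a countably valued index with $H(J|W)\le nr$. A hat denotes conditional expectation given $(W,J,Y)$.

**Lemma 1.** *For any feedback code, let $U=f^{(J)}(W,V,Y)$, where the $f^{(j)}$ are state-affine rules and $\|U\|<\infty$. Then*
$$\|V-\hat V\|\,\|Y-\hat U\|+\|\hat V\|\,\|U-\hat U\|\ \ge\ e^{-r}. \tag{7}$$

*Proof:* See Appendix A. ∎

The lemma assumes no relation between $U$ and the input $X$. We also need three standard facts.

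First, $X_t$ is independent of $N_t$, even with feedback. Hence
$$\langle Y,N\rangle=1,\qquad \|X\|^2=\|Y\|^2-2s\langle Y,V\rangle+s^2-1. \tag{8}$$
Also, $\|Y\|\le\sqrt p+s+1$.

Second, as in [6],
$$\frac1nI(W;Y)=\frac1n\big[I(W,V;Y)-I(V;W,Y)\big]\overset{(a)}\le\log\|Y\|+\log\|V-\hat V\|+r. \tag{9}$$
Here (a) uses two bounds. The differential entropy of $Y$ given $(W,V)$ is that of $N$, so $I(W,V;Y)\le n\log\|Y\|$. The Gaussian rate-distortion bound gives
$$I(V;W,Y)\ge I(V;W,J,Y)-nr\ge-n\log\|V-\hat V\|-nr.$$

Third, in achievability proofs we may ignore a vanishing excess of power, since it is removed by appending a vanishing fraction of idle slots. We may also compute the distortion as if decoding were correct. To see this, fix $\varrho^2>s^2+a^2$ and project the estimate onto the ball of radius $\varrho\sqrt n$. If decoding succeeds and $sV+aN$ lies in the ball, the projection does not increase the error. The complementary event has vanishing probability. On it, the normalized squared error is at most $(|sV+aN|/\sqrt n+\varrho)^2$, which has a bounded second moment.

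### D. Proof of Theorem 1

*1) Proof of Achievability:* The idea is to send an uncoded rotated copy of the state, arranged so that each block carries information about the state in later blocks. Given the message, the receiver can then predict the state of the next block. The encoder transmits this prediction, which adds coherently to the state. Without the message, the prediction is a randomly rotated vector, so it also serves as a codeword.

Fix an admissible triple. Use blocks $b=0,\dots,B$ of length $\ell$, and write $W=(W_1,\dots,W_B)$. Each $W_b$ takes $\lfloor e^{\ell R}\rfloor$ values, where $R<-\log\cos\psi$. (If $\psi=0$, take $R=0$ and skip the decoding.) Assign an $\ell\times\ell$ orthogonal matrix $\Theta_b(w_b)$ to each pair $(b,w_b)$.

For $\xi=(\xi_0,\dots,\xi_B)$, set $K_0=\xi_0$, and for $b=1,\dots,B$ set
$$G_b=\Theta_b(W_b)K_{b-1},\qquad \begin{aligned}F_b&=\cos\varphi\,\xi_b+\sin\varphi\,G_b,\\ K_b&=-\sin\varphi\,\xi_b+\cos\varphi\,G_b.\end{aligned} \tag{10}$$
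Finally, set $F_0=K_B$. The map $O_W:\xi\mapsto(F_0,\dots,F_B)$ is a composition of orthogonal maps, so it is orthogonal.

*Encoding:* The transmitter computes $V'=O_W^TV$. We apply (10) to
$$\xi=\sin\theta\,V'+\cos\theta\,N.$$
With $G_0=0$, the input in block $b$ is
$$X_b=\tan\theta\,V'_b-sV_b+\frac{\tan\psi}{\cos\theta}\,G_b .$$
By (1),
$$\cos\theta\,Y_b=\tan\psi\,G_b+\xi_b. \tag{11}$$
By induction from (10) and (11), $G_b$ is a function of $(W_1,\dots,W_b,Y_0,\dots,Y_{b-1})$. The encoder is therefore causal in the feedback and state-affine.

For every fixed message and every choice of matrices, $\xi$ is standard Gaussian. Hence $K_{b-1}$ and $\xi_b$ are independent standard Gaussian vectors for $b\ge1$, and so are $G_b$ and $\xi_b$.

*Decoding:* Draw the matrices independently from the Haar measure. By the last observation, $(K_{b-1},\xi_b)$ is independent of the matrices and the message.

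A receiver that knows $W_1,\dots,W_{b-1}$ also knows $K_{b-1}$. Given $K_{b-1}$, the vectors $\Theta_b(w_b)K_{b-1}$ are independent and uniform on the sphere of radius $|K_{b-1}|$, and $|K_{b-1}|^2/\ell\to1$ in probability. Thus (11) is an additive white Gaussian noise channel with a random spherical code and signal-to-noise ratio $\tan^2\psi$. Since
$$R<\tfrac12\log(1+\tan^2\psi)=-\log\cos\psi,$$
its error probability vanishes as $\ell\to\infty$ [15]. A union bound over the first wrongly decoded block gives fixed matrices with vanishing overall error probability.

*State Estimation:* Given $W$, the vectors $Y$ and $\xi$ determine each other. Hence
$${\rm E}[V|W,Y]=\sin\theta\,F,\qquad {\rm E}[N|W,Y]=\cos\theta\,\xi.$$
Normalize inner products by $\ell$. For $b\ge1$, (10) and (11) give
$$\langle F_b,\xi_b\rangle=\cos\varphi,\qquad\|Y_b\|^2=A^2,\qquad\langle Y_b,V_b\rangle=\sin\theta\,\langle Y_b,F_b\rangle=A\sin\theta\cos(\varphi-\psi).$$
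The estimate $s\sin\theta\,F_b+a\cos\theta\,\xi_b$ therefore has distortion $\Delta(\theta,\varphi)$. By (8), the power in block $b$ is the left side of (2). Block $0$ has bounded power and distortion. Letting $\ell\to\infty$ and then $B\to\infty$ proves achievability.

*2) Proof of Converse:* The idea is to read the three angles from the vectors $\hat V$, $\hat N$ and $Y$ of an arbitrary code. Lemma 1 then forces the errors in estimating $V$ and $N$ to sum to one.

Consider codes that achieve $(R,\Delta)$ and have $(r_n,\delta_n)$-descriptions, with $r_n,\delta_n\to0$. Write
$$\|\hat V\|=\sin\theta,\qquad\|\hat N\|=\cos\theta',\qquad A=\|Y\|,$$
with $\theta,\theta'\in[0,\pi/2]$. Then $\|V-\hat V\|=\cos\theta$ and $\|N-\hat N\|=\sin\theta'$.

Apply Lemma 1 to $U=f^{(J)}+sV$, for which $\|Y-U-N\|\le\delta_n$. This gives
$$\cos\theta\,(\cos\theta'+\delta_n)+\sin\theta\,(\sin\theta'+\delta_n)\ge e^{-r_n},$$
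and so
$$\cos(\theta-\theta')\ge e^{-r_n}-2\delta_n\to1. \tag{12}$$

Let $\psi$ be the angle between $Y$ and $\hat N$, and let $\varphi$ be the angle between $\hat V$ and $\hat N$, both with respect to $\langle\cdot,\cdot\rangle$. If $\hat V=0$, take $\varphi=0$. Since $\langle Y,\hat N\rangle=\langle Y,N\rangle=1$,
$$A\cos\theta'\cos\psi=1. \tag{13}$$
By the triangle inequality for angles, the angle between $Y$ and $\hat V$ is at least $|\varphi-\psi|$. Hence
$$\langle Y,V\rangle=\langle Y,\hat V\rangle\le A\sin\theta\cos(\varphi-\psi). \tag{14}$$
The distortion of any estimator is at least
$$s^2+a^2-\|s\hat V+a\hat N\|^2=s^2\cos^2\theta+a^2\sin^2\theta'-2as\sin\theta\cos\theta'\cos\varphi. \tag{15}$$
Fano's inequality and (9) give $R\le\log(A\cos\theta)+o(1)$.

Pass to a subsequence along which $A$ and all the angles converge. By (12), $\theta=\theta'$ in the limit. By (13), $\theta,\psi<\pi/2$ and $A\cos\theta=1/\cos\psi$, so $R\le-\log\cos\psi$. Relations (8) and (14) give (2), and (15) gives $\Delta\ge\Delta(\theta,\varphi)$. This proves the converse.

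### E. Proof of Theorem 2

*1) Proof of Achievability:* This part is the known scheme of [9]. For single symbols, let $U=G+\tau V$, where $G\sim\mathcal N(0,1)$ is independent of $(V,N)$, and let $X=\gamma U+(h-s)V$. Then
$$Y=\gamma U+hV+N,\qquad {\rm E}[X^2]=\gamma^2+(\omega-s)^2.$$

We use the standard guarantee of GP coding for jointly Gaussian variables ([1], [2], and the proof of [9, Theorem 1]). With $e^{n(I(U;V)+o(1))}$ codewords per bin, every rate below $I(U;Y)-I(U;V)$ is achievable. The receiver recovers the codeword itself, and it attains the single-letter minimum mean squared error given $(U,Y)$.

Here ${\rm Var}[V|U,Y]=d_\zeta$, and $(U,Y)$ determines $hV+N$. The distortion is therefore $(s-ah)^2d_\zeta$, and
$$I(U;V)=\tfrac12\log(1+\tau^2),$$
$$I(U;Y)-I(U;V)=I(U,V;Y)-I(V;U,Y)=\tfrac12\log(A_\zeta^2d_\zeta).$$
Once the position of the codeword in its bin is fixed, the encoder is state-affine. Choosing $\zeta$ to attain (4) gives $(R,\Delta^*(R))\in\mathscr C(r^*(R))$, without feedback.

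*2) Proof of Converse:* The idea is that the receiver of any optimal code must recover a particular linear combination of $X$ and $V$. Lemma 1 gives the quantization rate that this requires. The first step below recovers the converse of [10], in the spirit of the correlation arguments of [9], [10], [12]. We include it because we need its remainder term.

**Lemma 2.** *Let $a>0$ and $0<R\le C$. Over the pairs $(\zeta,d)$ with $\zeta\in\mathcal Z(R)$ and $e^{2R}/A_\zeta^2\le d\le d_\zeta$, the minimum of $(s-ah)^2d$ is $\Delta^*(R)$. For every minimizing pair, $\zeta$ attains (3) and $\gamma>0$. If $\Delta^*(R)>0$, every $\zeta$ attaining (3) has $\tau\ne0$.*

*Proof:* See Appendix B. ∎

First, consider any reliable sequence of feedback codes of rate at least $R-o(1)$. Let $V_e=V-{\rm E}[V|W,Y]$ and $N_e=N-{\rm E}[N|W,Y]$. Put $d=\|V_e\|^2$. By Fano's inequality and (9) with a constant index,
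$$\|Y\|^2d\ge e^{2R}-o(1), \tag{16}$$
so $d$ is bounded away from zero. Define
$$h=-\langle V_e,N_e\rangle/d,\qquad\varepsilon=\|N_e+hV_e\|,$$
$$\omega=\langle Y,V\rangle,\qquad G=Y-\omega V-N,\qquad\gamma=\|G\|.$$

By (8), the vectors $V$, $N$ and $G$ are orthogonal. Since $\langle V_e,Y\rangle=0$,
$$\langle V_e,V\rangle=d,\qquad\langle V_e,N\rangle=-hd,\qquad\langle V_e,G\rangle=-(\omega-h)d.$$
Put $\tau=(\omega-h)/\gamma$. If $\gamma=0$, then $\omega=h$, and we put $\tau=0$. With $\zeta=(\gamma,\tau,h)$, we have $\|Y\|=A_\zeta$ and $\|X\|^2=\gamma^2+(\omega-s)^2$.

Bessel's inequality for $V_e$ gives $d\ge d^2(1+h^2+\tau^2)$, that is,
$$d\le d_\zeta. \tag{17}$$
Since $N_e+hV_e$ is orthogonal to $V_e$, the distortion is at least
$$\|sV_e+aN_e\|^2=(s-ah)^2d+a^2\varepsilon^2. \tag{18}$$

By (16), (17) and the power constraint, all these parameters are bounded. Pass to a convergent subsequence. Its limit $(\zeta,d)$ is feasible in Lemma 2, so the asymptotic distortion is at least $\Delta^*(R)+a^2\lim\varepsilon^2$. This proves the first assertion of the theorem.

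Next, suppose that the codes achieve $\Delta^*(R)$ and have $(r_n,\delta_n)$-descriptions, with $r_n\to r$ and $\delta_n\to0$. Because $a>0$, we get $\varepsilon\to0$. By Lemma 2, the limit $\zeta$ attains (3) and has $\gamma>0$. Consider
$$T=X+(s-h)V=Y-hV-N=G+\gamma\tau V.$$
The error in estimating $T$ from $(W,Y)$ has norm $\varepsilon$. Put $\beta=1+h\tau/\big(\gamma(1+\tau^2)\big)$, which is defined and bounded for large $n$. By orthogonality,
$$\|Y-\beta T\|^2=1+\frac{h^2}{1+\tau^2}=\frac1{d_\zeta(1+\tau^2)}. \tag{19}$$

Apply Lemma 1 to $U=\beta\big(f^{(J)}+(s-h)V\big)$, which satisfies $\|U-\beta T\|\le|\beta|\delta_n$. Conditioning also on $J$ can only reduce estimation errors, so
$$\|V-\hat V\|\le\sqrt{d_\zeta},\qquad\|U-\hat U\|\le|\beta|(\varepsilon+\delta_n).$$
Moreover, $\|\hat V\|\le1$ and $\|Y-\hat U\|\le\|Y-U\|\le\|Y-\beta T\|+|\beta|\delta_n$. Substituting these bounds and (19) into (7) yields
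$$e^{-r_n}\le\frac1{\sqrt{1+\tau^2}}+|\beta|(\varepsilon+2\delta_n).$$
In the limit, $r\ge\frac12\log(1+\tau^2)\ge r^*(R)$.

Finally, if $\Delta^*(R)>0$, then $r^*(R)>0$ by Lemma 2. The closed set $\mathscr C(0)$ then excludes $(R,\Delta^*(R))$, so $\Delta_0(R)>\Delta^*(R)$. This proves the converse.

## III. A First-Order SK-Type Scheme

The scheme of Theorem 1 uses random rotations. A scalar recursion attains the same power and distortion, at a rate smaller by $-\log\cos(\varphi-\psi)$. It builds on the precomputed offset of [3], [4] and on the all-pass description of SK coding in [13], [14].

**Theorem 3.** *Let $(\theta,\varphi,\psi)$ be admissible, and suppose that $\chi=\cos(\varphi-\psi)/\cos\psi>1$. Then every rate $R<\log\chi$ is achievable with distortion $\Delta(\theta,\varphi)$ by an encoder that is linear in a message point, the observed state and the feedback. The scheme uses $O(n)$ real arithmetic operations, and its error probability decays doubly exponentially in $n$. In particular, by (5), such schemes approach $(C,\Delta_0(C))$.*

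*Proof:* Use the scheme of Section II-D with $\ell=1$, all $\Theta_b=1$, and $n=B+1$.

*Encoding:* The vector $V'$ is computed in one backward pass. Start from $k_B=V_0$, and set
$$V'_t=\cos\varphi\,V_t-\sin\varphi\,k_t,\qquad k_{t-1}=\sin\varphi\,V_t+\cos\varphi\,k_t$$
for $t=B,\dots,1$. Then set $V'_0=k_0$.

Map $W$ to a point $M\in[-\frac12,\frac12]$, with distinct points at least $e^{-nR}$ apart, and add $M/\cos\theta$ to $X_0$. Then $\cos\theta\,Y_0=\xi_0+M$, so the encoder still knows $G_1=\xi_0$. The other inputs are unchanged. With $G_{B+1}=K_B$, relations (10) and (11) give
$$G_{t+1}=\chi G_t-\sin\varphi\cos\theta\,Y_t,\qquad t=1,\dots,B.$$

*Decoding:* The receiver runs this recursion backward:
$$\bar G_{B+1}=0,\qquad\bar G_t=(\bar G_{t+1}+\sin\varphi\cos\theta\,Y_t)/\chi.$$
Then $G_t-\bar G_t=\chi^{-(B+1-t)}G_{B+1}$, where $G_{B+1}\sim\mathcal N(0,1)$. Hence
$$\cos\theta\,Y_0-\bar G_1=M+\chi^{-B}G_{B+1}.$$
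Rounding to the nearest message point fails with probability at most $2\exp(-\chi^{2B}e^{-2nR}/8)$.

*State Estimation:* For $t\ge1$, the estimate of Section II-D is a fixed linear combination of $Y_t$ and $G_t$. Replace $G_t$ by $\bar G_t$. Since $\sum_t{\rm E}[(G_t-\bar G_t)^2]\le1/(\chi^2-1)$, the distortion changes by $o(1)$. ∎

## IV. The DP-MAC With SE-R, Noisy State Observation and Feedback

### A. Model Formulation

Two encoders hold independent messages $W_1$ and $W_2$. Both observe the same $\tilde S^n$, and both receive noiseless feedback. The normalized channel is (1) with $X=X_1+X_2$ and $\|X_i\|^2\le p_i$, where $p_1,p_2>0$. The quantization rate is defined for the sum $X$, with $W=(W_1,W_2)$.

Let $\rho^*\in(0,1)$ be Ozarow's root [16] of
$$1+p_1+p_2+2\rho\sqrt{p_1p_2}=\big(1+p_1(1-\rho^2)\big)\big(1+p_2(1-\rho^2)\big),$$
and put $p_\Sigma=p_1+p_2+2\rho^*\sqrt{p_1p_2}$. The sum capacity is $\frac12\log(1+p_\Sigma)$. It is achieved by Ozarow's linear scheme with precomputed state offsets [17], [18], which is state-affine.

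### B. Main Result

**Theorem 4.** *Among codes with quantization rate zero that achieve the sum capacity, the least distortion is*
$$\Delta=\frac{s^2\big(p_\Sigma+(1-a)^2\big)}{1+p_\Sigma+s^2}. \tag{20}$$

*Proof:* Consider any such sequence of codes. Let $G_i=X_i-\langle X_i,V\rangle V$ and $q_i=\|G_i\|^2\le p_i$. Write $\langle G_1,G_2\rangle=\rho\sqrt{q_1q_2}$, with $\rho=0$ if $q_1q_2=0$.

For any constant $c$, the difference between $Y_t$ and $G_{1,t}-cG_{2,t}+N_t$ is determined by $(W_2,V,Y^{t-1})$. Fano's inequality, the maximum entropy bound and the best choice of $c$ give
$$R_1\le\tfrac1nI(W_1;Y|W_2,V)+o(1)\le\tfrac12\log\big(1+q_1(1-\rho^2)\big)+o(1).$$
The bound for $R_2$ is symmetric. Conditioning on $V$ alone gives
$$R_1+R_2\le\tfrac12\log\big(1+q_1+q_2+2\rho\sqrt{q_1q_2}\big)+o(1).$$

At any limit point, the two individual bounds force $|\rho|\le\rho^*$. The sum bound then forces $\rho=\rho^*$ and $q_i=p_i$. Hence $\langle X_i,V\rangle\to0$ and $\|X\|^2\to p_\Sigma$.

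The two encoders thus form a single encoder that operates at capacity with power $p_\Sigma+o(1)$. In the converse of Theorem 1, the limiting angles must then be those of (5), with $p=p_\Sigma$. By (15), the minimum mean squared error given $(W,J,Y)$ converges to (20). This proves the lower bound.

For the scheme of [17], [18], the index $J$ is constant and $W$ is decoded. By the third fact in Section II-C, its receiver can attain (20). ∎

## V. Discussion: The Role of the Observation Noise

The observation noise makes part of the state indistinguishable from channel noise, so the receiver must estimate $N$ as well as $V$. By (12), a state-affine encoder satisfies
$$\|V-\hat V\|^2+\|N-\hat N\|^2=1,$$
however it uses the feedback. For a fixed linear scheme, this says only that $n$ outputs span half of a $2n$-dimensional Gaussian space. When $a=0$, the identity is harmless, because $N$ need not be estimated. When $a>0$, the term $a^2\varepsilon^2$ in (18) forces an optimal code to reveal $hV+N$ in addition to $Y$. Lemma 1 shows that this costs the full binning rate.

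The proofs of Theorems 1–3 use the target $sV+aN$ only through the distortion formulas. They therefore apply to any target $bV+aN$, with $s$ replaced by $b$ in those formulas, and with $a\neq0$ in Theorem 2. The choice $b=0$, $a=1$ is the information embedding problem of [12] with feedback added.

Several questions remain open. We have not determined the full region $\mathscr C(r)$ for intermediate values of $r$. The region of fully linear schemes lies between those of Theorems 3 and 1, and we have not identified it below capacity. For the DP-MAC, Theorem 4 covers only the sum capacity and quantization rate zero. Lastly, the quantization rate measures the structure of an encoder rather than its running time, so Theorem 2 does not rule out fast implementations of the required binning.

## Appendix A: Proof of Lemma 1

The idea is to compare the true law of $(V,Y)$ with a product of two reference densities whose determinants cancel.

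Let $\Phi$ be the standard Gaussian density on $\mathbb R^n$. Given $W=w$, the pair $(V,Y)$ has density
$$\mu_w(v,y)=\Phi(v)\,\Phi\big(y-x(w,v,y)-sv\big).$$
Hence ${\rm E}\log\mu_W(V,Y)=-n\log(2\pi e)$.

Let $g_{w,j}$ be any probability densities on $\mathbb R^{2n}$, and let $P(j|w)$ be the conditional law of $J$. Then
$${\rm E}\,\frac{P(J|W)\,g_{W,J}(V,Y)}{\mu_W(V,Y)}=\sum_{w,j}\Pr\{W=w\}\,P(j|w)\int_{\{J(w,v,y)=j\}}g_{w,j}\,dv\,dy\le1 .$$
Jensen's inequality gives
$${\rm E}\log g_{W,J}(V,Y)\le nr-n\log(2\pi e). \tag{A1}$$

Fix $\lambda>0$, and choose
$$\nu>\lambda\|\hat V\|^2+\|Y-\hat U\|^2,\qquad\nu'>\lambda\|V-\hat V\|^2+\|U-\hat U\|^2.$$
For fixed $(w,j,y)$, write $f^{(j)}(w,v,y)=\Gamma v+c$, and define
$$q(v)=\lambda|v|^2+|y-\Gamma v-c|^2,\qquad q_*=\min_vq(v),\qquad\Omega=\lambda I+\Gamma^T\Gamma .$$

Row $t$ of $(\Gamma,c)$ depends on $y$ only through $y^{t-1}$. We may therefore draw $v\sim\mathcal N(0,(\nu/\lambda)I)$, and then draw $y_t\sim\mathcal N(f^{(j)}_t(w,v,y),\nu)$ for $t=1,\dots,n$ in turn. The resulting joint density is $\lambda^{n/2}(2\pi\nu)^{-n}e^{-q(v)/(2\nu)}$. Integrating over $v$ shows that
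$$\Big(\frac{\lambda}{2\pi\nu}\Big)^{n/2}(\det\Omega)^{-1/2}\,e^{-q_*/(2\nu)}$$
is a probability density in $y$.

Multiply it by the density in $v$ of $\mathcal N(\hat v,\nu'\Omega^{-1})$, where $\hat v={\rm E}[V|W=w,J=j,Y=y]$. The determinants cancel, and we obtain the probability density
$$g_{w,j}(v,y)=\frac1{(2\pi)^n}\Big(\frac\lambda{\nu\nu'}\Big)^{n/2}\exp\Big(-\frac{q_*}{2\nu}-\frac{(v-\hat v)^T\Omega(v-\hat v)}{2\nu'}\Big).$$

Since $\Gamma$ and $c$ are functions of $(W,J,Y)$, we have $\hat U=\Gamma\hat V+c$. Therefore
$$q_*\le q(\hat V)=\lambda|\hat V|^2+|Y-\hat U|^2,$$
$$(V-\hat V)^T\Omega(V-\hat V)=\lambda|V-\hat V|^2+|U-\hat U|^2.$$
The expectations of the right sides are at most $n\nu$ and $n\nu'$, respectively. Thus
$${\rm E}\log g_{W,J}(V,Y)\ge\frac n2\log\frac{\lambda}{\nu\nu'}-n\log(2\pi e).$$

Together with (A1), this gives $\nu\nu'/\lambda\ge e^{-2r}$. Letting $\nu$ and $\nu'$ decrease to their lower limits, we get
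$$\frac1\lambda\big(\lambda\|\hat V\|^2+\|Y-\hat U\|^2\big)\big(\lambda\|V-\hat V\|^2+\|U-\hat U\|^2\big)\ge e^{-2r}.$$
The infimum of the left side over $\lambda>0$ is the square of the left side of (7). ∎

## Appendix B: Proof of Lemma 2

By the Cauchy-Schwarz inequality, $\omega^2\le(1+\gamma^2)(h^2+\tau^2)$. Hence
$$A_\zeta^2d_\zeta\le1+\gamma^2,$$
with equality if and only if $\tau=\gamma h$. It follows that $\gamma^2\ge e^{2R}-1>0$ on $\mathcal Z(R)$. It also follows that $\mathcal Z(C)$ is the single point
$$\gamma=\sqrt p,\qquad h=\frac s{1+p},\qquad\tau=\gamma h,$$
which belongs to every $\mathcal Z(R)$.

The power constraint bounds $\gamma$ and $\omega$, and the rate constraint then bounds $\tau$ and $h$. Thus $\mathcal Z(R)$ and the set of feasible pairs are nonempty and compact.

Let $(\zeta,d)$ be a minimizing pair. Suppose that $h\ne s/a$ and $d<d_\zeta$. Move $h$ slightly toward $s/a$, keep $\gamma$, $\omega$ and $d$ fixed, and set $\tau=(\omega-h)/\gamma$. The pair stays feasible and the objective decreases, which is a contradiction. Hence $h=s/a$ or $d=d_\zeta$, and in both cases $(s-ah)^2d=(s-ah)^2d_\zeta$. Every pair $(\zeta',d_{\zeta'})$ with $\zeta'\in\mathcal Z(R)$ is feasible. The minimum therefore equals $\Delta^*(R)$, and $\zeta$ attains (3).

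Now let $\Delta^*(R)>0$, and suppose that some $\zeta$ with $\tau=0$ attains (3). Then $\omega=h$ and $d_\zeta=1/(1+h^2)$. For small $u>0$, keep $h$ fixed and put
$$\omega'=\omega+u,\qquad\gamma'^2=\gamma^2+(\omega-s)^2-(\omega'-s)^2,\qquad\tau'=u/\gamma'.$$
The power is unchanged, and $A_{\zeta'}^2=A_\zeta^2+2su$. Set $d'=d_\zeta A_\zeta^2/A_{\zeta'}^2$, so that $A_{\zeta'}^2d'\ge e^{2R}$. Since $\tau'^2=O(u^2)$, for small $u$ we have
$$\frac1{d'}=(1+h^2)\Big(1+\frac{2su}{A_\zeta^2}\Big)\ge1+h^2+\tau'^2=\frac1{d_{\zeta'}}.$$
Thus $(\zeta',d')$ is feasible. Since $d'<d_\zeta$, its objective is strictly below $\Delta^*(R)$, which is a contradiction. ∎
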